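# Path constrained unbalanced optimal transport of convex bodies: an exact solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area measure of a convex body in $\mathbb R^d$ is a measure on the sphere with vanishing first moment. Imposing this condition at all times in the Wasserstein–Fisher–Rao problem gives a distance between convex bodies. We solve this constrained problem exactly, in every dimension and for arbitrary data, when the parameter $\delta$ of the metric equals $1$. Two Möbius transformations, selected by a finite-dimensional maximization, reduce it to a static transport problem, and all geodesics are given by an explicit formula. As a consequence, geodesics between polytopes have a constant finite number of facets, and geodesics between smooth, positively curved bodies are smooth. The intermediate bodies never degenerate in the plane, but they can in higher dimensions, at finitely many times. We also show that the constraint increases the distance by less than three percent.

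## 1. Introduction

**Background:** The Wasserstein–Fisher–Rao (WFR) distance [9, 15, 17] is the least energy needed to deform one positive measure into another by moving, creating and destroying mass. Most of what is known about its geodesics comes from an equivalent static formulation, in which time has been eliminated [10, 17].

Bauer, Charon, Needham and Nishino [1] introduced a variant in which prescribed moments are imposed along the whole path. Their motivating example, following Charon and Pierron [7], is the closure constraint $\int x\,d\rho_t=0$ on the unit sphere. By Minkowski's theorem [22, Section 8.2], the measures that satisfy it and are not concentrated on a hyperplane are exactly the area measures of convex bodies, that is, of compact convex sets with interior points. The measure determines the body up to translation. Polytopes correspond to finitely supported measures, with one atom per facet.

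**Central Goal:** We ask whether the closure constraint can be removed by a change of variables. We then use the answer to describe the bodies along a shortest path. Are they polytopes if the endpoints are? Are they smooth if the endpoints are? Are they convex bodies at all?

**Motivation:** The constraint makes all particles interact at every instant. It is therefore conceivable that a geodesic creates new facets as counterweights, or spreads a facet into a curved piece. The results of [1] give existence of minimizers, formal geodesic equations and a sufficient condition for optimality, and a numerical scheme is developed in [21]. The links with elastic shape analysis in [2, 11] concern the unconstrained distance between area measures.

Exact solutions are known for a fixed total mass [16] and, in balanced transport, for a fixed mean and variance [6]. In both cases one rescales an unconstrained geodesic. This recipe already fails for a fixed covariance matrix [5].

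The work closest to ours is that of Younes, Michor, Shah and Mumford [24]. They identify closed plane curves with a Stiefel manifold by taking the complex square root of the tangent vector; quaternionic versions appear in [14, 20]. There, geodesics are explicit once the two curves have been matched, and in [24] the best matching is sought numerically. Our matrix square roots extend this idea to all dimensions. The main new point is that the optimal matching can be identified as well.

**Mathematical Model:** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, $d\ge2$. A *path* is a weakly continuous curve $(\rho_t)_{t\in[0,1]}$ of positive measures on $\mathbb S$, together with a scalar field $a$ and a tangent field $w$, such that
$$\partial_t\rho+2\nabla\cdot(w\rho)=2a\rho,\qquad \mathcal E:=\int_0^1\!\!\int_{\mathbb S}(a^2+|w|^2)\,d\rho_t\,dt<\infty .$$
The energy used in [1], with $\delta=1$, is $2\mathcal E$. We call $\rho$ *closed* if $\int x\,d\rho=0$, and write $\mathcal N$ for the set of closed probability measures.

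For given endpoints, let $\mathsf D^2$, $\mathsf D_H^2$ and $\Theta^2$ be the infimum of $\mathcal E$ over all paths, over paths of closed measures, and over paths in $\mathcal N$, respectively. In the notation of [1], with $H(x)=x$,
$$\mathrm{WFR}_1=\sqrt2\,\mathsf D,\qquad \mathrm{WFR}_1^{H,0}=\sqrt2\,\mathsf D_H .$$
A *geodesic* is a minimizer for $\Theta$. Minimizers for $\mathsf D_H$ differ from geodesics only by a scaling and a change of time (Lemma 2.3).

Let $L$ be a linear automorphism of $\mathbb R^{1+d}$ that preserves the forward light cone. Then $L(1,x)=j(x)(1,\phi(x))$ for a weight $j>0$ and a Möbius transformation $\phi$ of $\mathbb S$. We call $\rho\mapsto L\cdot\rho:=\phi_*(j\rho)$ a *weighted Möbius map*.

**Main Contributions:** Consider triples $\xi=(g_0,g,A)\in\mathbb R\times\mathbb R^d\times\mathfrak{so}(d)$ with $|g|\le g_0\le\pi^2/16$. A single matrix exponential associates with $\xi$ two weighted Möbius maps $L_0^\xi,L_1^\xi$ and a number $c(\xi)\geq0$. None of these depend on the measures being compared.

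**Theorem** (Exact solution; Theorem 3.1). *For all $\rho_0,\rho_1\in\mathcal N$,*
$$\Theta(\rho_0,\rho_1)^2=\max_\xi\Big\{\mathsf D\big(L_0^\xi\cdot\rho_0,\,L_1^\xi\cdot\rho_1\big)^2-c(\xi)\Big\}.$$
*For a maximizing $\xi$, every geodesic is obtained by an explicit formula from an optimal static plan between $L_0^\xi\cdot\rho_0$ and $L_1^\xi\cdot\rho_1$.*

The proof has two ingredients. First, the Lagrange multiplier of the constraint is an affine function on the sphere, and the transport problem with an affine potential can be integrated by a matrix Riccati equation. Second, the multiplier is bounded by $2\Theta^2$, while $\mathcal N$ has diameter $\pi/4$. This excludes conjugate points for all data.

**Theorem** (Shape of geodesics; Theorems 4.2–4.4). *Consider a geodesic between the area measures of two convex bodies of unit surface area.*

1. *It consists of area measures of convex bodies, except at finitely many times. There are no exceptional times if $d=2$. For every $d\ge3$ they can be unavoidable.*
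2. *If the endpoints are polytopes with $m$ and $n$ facets, then $\rho_t$ consists of the same number of atoms for all $0<t<1$. This number is at most $mn$, and at most $m+n$ if $d=2$.*
3. *If the endpoints are smooth with positive Gauss curvature, then so are all intermediate bodies.*

For such smooth data we also obtain the equality between the dynamic and the Monge formulation, a question raised in [1, Section 3.3].

**Theorem** (Price of the constraint; Theorem 5.1). *In every dimension, for nonzero closed measures,*
$$\mathrm{WFR}_1\le \mathrm{WFR}_1^{H,0}\le1.027\,\mathrm{WFR}_1 .$$

**Future Directions:** The exact solution is specific to $\delta=1$ (Remark 3.5). We do not know which of its consequences for the shape of geodesics persist for other values. We also do not know the best constant in the last theorem.

## 2. Preliminaries

### 2.1. Matrix representation

Fix real symmetric $N\times N$ matrices $\sigma_1,\dots,\sigma_d$ with $\sigma_i^2=I$ and $\sigma_i\sigma_j=-\sigma_j\sigma_i$ for $i\ne j$. Tensor products of the real Pauli matrices provide such a family with $N=2^d$. The $\sigma_i$ are traceless. For $b\in\mathbb R^d$ and $x\in\mathbb S$, set
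$$\hat b=\sum_i b_i\sigma_i,\qquad \mathcal J=\{aI+\hat b:\ a\in\mathbb R,\ b\in\mathbb R^d\},\qquad P_x=\tfrac12(I+\hat x).$$
On $N\times N$ matrices we use $\tau=\frac2N\operatorname{tr}$, the inner product $\langle X,Y\rangle=\tau(XY^T)$, and its norm $|X|$.

The matrix $X=aI+\hat b$ has eigenvalues $a\pm|b|$, whose sum is $\tau(X)$. The space $\mathcal J$ is closed under $XY+YX$, under $XYX$, and under functional calculus. Each $P_x$ is an orthogonal projection, and
$$\tau(XP_x)=a+b\cdot x,\qquad P_xXP_x=\tau(XP_x)P_x,\qquad \kappa(x,y):=\tau(P_xP_y)=\frac{1+x\cdot y}2 .$$
For a measure $\rho$ we put $\Sigma(\rho)=\int P_x\,d\rho$. Then $\rho\in\mathcal N$ if and only if $\Sigma(\rho)=I/2$.

The singular positive semidefinite elements of $\mathcal J$ form the forward light cone $\mathcal P=\{hP_x:h\ge0,\ x\in\mathbb S\}$. Let $\mathcal G$ be the group of invertible matrices $L$ with $L\mathcal JL^T=L^T\mathcal JL=\mathcal J$. It contains the invertible elements of $\mathcal J$. For $L\in\mathcal G$, the map $X\mapsto LXL^T$ preserves $\mathcal P$. It therefore defines a weighted Möbius map $\rho\mapsto L\cdot\rho$, and $\Sigma(L\cdot\rho)=L\Sigma(\rho)L^T$.

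### 2.2. Particles and ensembles

A *particle* is a continuous curve $p_t=h_tP_{x_t}$ in $\mathcal P$, locally absolutely continuous on $\{h>0\}$, such that
$$\mathcal E(p):=\int_{\{h>0\}}h\,(a^2+|w|^2)\,dt<\infty,\qquad a=\frac{\dot h}{2h},\quad w=\frac{\dot x}2 .$$
Its *velocity* is $W=aI+\hat w$, with $W=0$ where $h=0$. Since $w\perp x$,
$$\dot p=Wp+pW,\qquad \tau(WpW)=h(a^2+|w|^2).$$
The next lemma is a version of the horizontal lift familiar from the Bures metric.

**Lemma 2.1.** *Every particle has a horizontal lift, meaning a matrix curve $Z\in H^1$ with $ZZ^T=p$ and $\dot Z=WZ$. Conversely, if $Z\in H^1$ and $ZZ^T\in\mathcal P$ at all times, then $p=ZZ^T$ is a particle and $\mathcal E(p)\le\int_0^1|\dot Z|^2dt$. Equality holds exactly when $Z$ is horizontal.*

*Proof.* On each component of $\{h>0\}$, solve $\dot Z=WZ$ with $ZZ^T=p$ at one time. Set $Z=0$ elsewhere. Then $ZZ^T=p$ throughout and $|Z|^2=h$, so $Z$ is continuous. As $\int|WZ|^2dt=\mathcal E(p)$, we have $Z\in H^1$.

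For the converse, on $\{h>0\}$ we have $\langle\dot Z,WZ\rangle=\frac12\tau(W\dot p)=|WZ|^2$. Hence $|\dot Z|^2=|WZ|^2+|\dot Z-WZ|^2$. On $\{h=0\}$, $\dot Z=0$ almost everywhere. ∎

An *ensemble* is a finite measure $\eta$ on particles with $\int(h_0+\mathcal E(p))\,d\eta<\infty$. We write $\mathcal E(\eta)=\int\mathcal E(p)\,d\eta$. An ensemble induces the path $\rho_t=\int h_t\delta_{x_t}\,d\eta$, whose energy is at most $\mathcal E(\eta)$ by Jensen's inequality.

Conversely, every path is induced by an ensemble whose particles satisfy $\dot h=2a(t,x_t)h$ and $\dot x=2w(t,x_t)$ on $\{h>0\}$, and which therefore has the same energy. This is the superposition principle of [4, Theorems 1.1 and 4.3], applied in a ball containing $\mathbb S$ in its interior. Thus all our infima may be taken over ensembles. With an ensemble we associate
$$\Sigma_t=\int p_t\,d\eta,\qquad B_t=\int W_tp_t\,d\eta,\qquad Q_t=\int W_tp_tW_t\,d\eta .$$
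Here $\Sigma_t$ and $Q_t$ are positive semidefinite elements of $\mathcal J$, and $\mathcal E(\eta)=\int_0^1\tau(Q_t)\,dt$. Moreover $\dot\Sigma=B+B^T$, and $B\in L^2$ by the Cauchy–Schwarz inequality.

**Lemma 2.2.** *The function $\Theta$ is a metric on $\mathcal N$, bounded by $\pi/4$. Geodesics exist and have constant speed.*

*Proof.* Let $\alpha_t=\sqrt2\sin\frac{\pi(1-t)}4$ and $\beta_t=\sqrt2\sin\frac{\pi t}4$. Distribute $(x,y)$ according to $\rho_0\otimes\rho_1$, and set
$$Z_t=(\alpha_tI+\sqrt2\,\beta_tP_y)P_x .$$
The matrix $Z_tZ_t^T$ lies in $\mathcal P$. It equals $P_x$ at $t=0$ and $(1+x\cdot y)P_y$ at $t=1$, so the resulting ensemble joins $\rho_0$ to $\rho_1$. Integrating first in $x$ and then in $y$ gives
$$\Sigma_t=\tfrac12(\alpha_t^2+\sqrt2\,\alpha_t\beta_t+\beta_t^2)I=\tfrac12I,\qquad \mathcal E\le\int_0^1(\dot\alpha^2+\sqrt2\,\dot\alpha\dot\beta+\dot\beta^2)\,dt=\frac{\pi^2}{16}.$$

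Since finite energy paths exist, the other claims follow from [1, Sections 3.1 and 3.2]. The sphere need not be parallelizable for this. We use the Euclidean results in the ball of radius $2$, with the constraint $\int(x,1,(|x|^2-1)^2)\,d\rho_t=(0,1,0)$. It confines the paths to $\mathbb S$, and test functions of the form $(|x|^2-1)\psi(t,x)$ show that $w$ is then tangent. ∎

The passage from $\Theta$ to $\mathsf D_H$ is the cone construction of [16].

**Lemma 2.3.** *Let $\rho_0,\rho_1\in\mathcal N$ and $r_0,r_1>0$. Then*
$$\mathsf D_H(r_0^2\rho_0,r_1^2\rho_1)^2=(r_0-r_1)^2+4r_0r_1\sin^2(\Theta/2).$$
*If $\Theta>0$, the minimizers are the paths $|z_t|^2\rho_{(\arg z_t)/\Theta}$, where $(\rho_s)$ is a geodesic and $z_t=(1-t)r_0+tr_1e^{i\Theta}$.*

*Proof.* Let $r_t^2$ be the mass of a path of closed measures. If $r$ vanishes somewhere, then $\mathcal E\ge\int\dot r^2dt\ge(r_0+r_1)^2$. Otherwise, dividing by $r_t^2$ gives a path in $\mathcal N$ with fields $(a-\dot r/r,w)$. If $\vartheta_t$ is its length up to time $t$, then $\mathcal E=\int(\dot r^2+r^2\dot\vartheta^2)\,dt$. This is the energy of the plane curve $re^{i\vartheta}$. Since $\vartheta_1\ge\Theta$ and $\Theta<\pi$, it is minimal exactly when $\vartheta_1=\Theta$ and the curve is the segment $z_t$. ∎

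### 2.3. The static problem

We recall the static WFR problem [10, 13, 17] in the form we need. A pair $(u,v)$ of positive continuous functions on $\mathbb S$ is *feasible* if $u(x)v(y)\ge\kappa(x,y)$ for all $x,y$. Let $\Gamma\subset\mathbb S\times\mathbb S$ be the compact set where equality holds. Given measures $\mu$ and $\nu$, let $\Pi$ be the set of positive measures on $\Gamma$ with marginals $u\mu$ and $v\nu$. We call the pair *optimal* if $\Pi\ne\emptyset$, and the elements of $\Pi$ *optimal plans*.

**Lemma 2.4.** *If $\mu$ and $\nu$ each have at least two points in their support, there is an optimal pair of Lipschitz functions.*

*Proof.* We minimize $\int u\,d\mu+\int v\,d\nu$ over feasible pairs. Put $v^\kappa(x)=\max_y\kappa(x,y)/v(y)$. Along a minimizing sequence we may assume $u=v^\kappa$ and $v=u^\kappa$. With $m=\max1/v$, the function $u$ is bounded by $m$ and is $m/2$-Lipschitz. Also
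$$\int u\,d\mu\ge m\,\min_y\int\kappa(x,y)\,d\mu(x),$$
and the minimum is positive by hypothesis. Hence $m$ stays bounded. The same holds with $u$ and $v$ exchanged, so the Arzelà–Ascoli theorem gives a positive Lipschitz minimizer.

Let $c=\log(uv/\kappa)\in[0,\infty]$, and let $f_0,f_1$ be continuous with $f_0(x)+f_1(y)\le c(x,y)$. The pair $(ue^{-\varepsilon f_0},ve^{-\varepsilon f_1})$ is feasible for $0\le\varepsilon\le1$. Therefore $\int f_0u\,d\mu+\int f_1v\,d\nu\le0$. Taking $f_0=-f_1=\pm1$ shows that $u\mu$ and $v\nu$ have equal mass. Kantorovich duality [23, Theorem 5.10] now gives a coupling of zero $c$-cost, which is an element of $\Pi$. ∎

If $ZZ^T=hP_x$ and $VV^T=h'P_y$, then $P_yV=V$ and $|P_yZ|^2=h\kappa(x,y)$. For every feasible pair, this gives
$$u(x)h+v(y)h'-2\langle Z,V\rangle=h\Big(u(x)-\frac{\kappa(x,y)}{v(y)}\Big)+v(y)\Big|V-\frac{P_yZ}{v(y)}\Big|^2\ \ge0.\tag{1}$$

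## 3. The exact solution

### 3.1. Statement of the result

A measurable map $G:[0,1]\to\mathcal J$ is *admissible* if $0\le G_t\le\frac{\pi^2}8I$. For such a map, let $U$ solve
$$\ddot U=-GU,\qquad U_0=I,\qquad\dot U_0=0 .$$
Each $U_s$ is invertible. Indeed, if $U_sz_0=0$, then $z=Uz_0$ satisfies $z_s=0$ and $\int_0^s|\dot z|^2=\int_0^s z^TGz\le\frac{\pi^2}8\int_0^s|z|^2$. Wirtinger's inequality, with constant $\pi^2/(4s^2)$, forces $z=0$. We may thus define
$$K_t=\dot U_tU_t^{-1},\qquad R_t=\int_0^t(U_s^TU_s)^{-1}ds,\qquad L_t=R_1^{-1/2}U_t^{-1},\qquad T_t=L_0R_tL_0 .$$

The matrix $K$ solves $\dot K=-K^2-G$ with $K_0=0$, so it stays in $\mathcal J$. For $X\in\mathcal J$, the curves $UXU^T$ and $U^{-T}XU^{-1}$ solve $\dot Y=\pm(KY+YK)$, so they also stay in $\mathcal J$. It follows that $U_t,L_t\in\mathcal G$ and $R_t,T_t\in\mathcal J$. Moreover $T_0=0$, $T_1=I$, and $0<T_t<I$ for $0<t<1$. One can think of $T_t$ as a matrix-valued time.

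Given endpoints $\rho_0,\rho_1$, put $\mu=L_0\cdot\rho_0$ and $\nu=L_1\cdot\rho_1$, and fix an optimal Lipschitz pair $(u,v)$ for $\mu,\nu$. For $(x,y)\in\Gamma$, set
$$X_t^y=L_t^{-1}\Big(I-T_t+\frac{T_tP_y}{v(y)}\Big),\qquad Z^{xy}_t=\frac{X_t^yP_x}{\sqrt{u(x)}},\qquad p_t^{xy}=Z_t^{xy}(Z_t^{xy})^T .\tag{2}$$
For $0<t<1$, the bracket equals $T_t\big(T_t^{-1}-I+P_y/v(y)\big)$, a product of two positive definite elements of $\mathcal J$. Hence $X_t^y\in\mathcal G$. At the endpoints,
$$L_0p_0^{xy}L_0^T=\frac{P_x}{u(x)},\qquad L_1p_1^{xy}L_1^T=\frac{P_y}{v(y)} .$$
Thus $p^{xy}$ is a particle whose mass never vanishes. Pushing $\gamma\in\Pi$ forward by $(x,y)\mapsto p^{xy}$ gives an ensemble $\eta^\gamma$, whose path $\rho^\gamma$ joins $\rho_0$ to $\rho_1$.

**Theorem 3.1** (Exact solution). *Let $\rho_0,\rho_1\in\mathcal N$.*

1. *We have*
$$\Theta(\rho_0,\rho_1)^2=\max_{G\ \mathrm{admissible}}\Big\{\mathsf D(L_0\cdot\rho_0,L_1\cdot\rho_1)^2-\frac12\int_0^1\tau(K_t^2)\,dt\Big\}.\tag{3}$$
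2. *The maximizer is unique up to null sets. It has the form $G_t=g_0I+\widehat{e^{tA}g}$, with $A\in\mathfrak{so}(d)$ and $|g|\le g_0=\Theta^2$.*
3. *For this $G$, the geodesics are exactly the paths $\rho^\gamma$, $\gamma\in\Pi$, that lie in $\mathcal N$. Whether $\rho^\gamma$ lies in $\mathcal N$ depends only on the values of $d(d+1)/2$ linear functionals of $\gamma$.*

The proof is given in Section 3.4, after two preparatory results.

### 3.2. Transport with an affine potential

For an ensemble $\eta$, define
$$\mathcal E_G(\eta)=\int_0^1\big(\tau(Q_t)-\tau(G_t\Sigma_t)\big)\,dt .$$

**Proposition 3.2.** *Let $G$ be admissible, and let $\rho_0,\rho_1$ each have at least two points in their support. The minimum of $\mathcal E_G$ over all ensembles joining $\rho_0$ to $\rho_1$ is $\tau(K_1\Sigma(\rho_1))+\mathsf D(\mu,\nu)^2$, and*
$$\mathsf D(\mu,\nu)^2=\int(1-u)\,d\mu+\int(1-v)\,d\nu .\tag{4}$$
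*Every $\eta^\gamma$ with $\gamma\in\Pi$ is a minimizer. Every minimizer has the same path and the same $\Sigma,B,Q$ as some $\eta^\gamma$. The lifts $Z^{xy}$ are horizontal and solve $\ddot Z=-GZ$.*

*Proof.* Let $Z\in H^1$ be a matrix curve and put $Y=U^{-1}Z$. Then $\dot Z-KZ=U\dot Y$, and the Riccati equation gives
$$|\dot Z|^2-\tau(GZZ^T)=|U\dot Y|^2+\frac d{dt}\tau(KZZ^T).$$
We integrate and complete the square with $F=R_1^{-1}(Y_1-Y_0)$:
$$\int_0^1\big(|\dot Z|^2-\tau(GZZ^T)\big)dt=\tau(K_1Z_1Z_1^T)+|L_1Z_1-L_0Z_0|^2+\int_0^1|U\dot Y-U^{-T}F|^2dt.\tag{5}$$
The last term vanishes exactly when $Y_t=Y_0+R_tF$, that is, when
$$L_tZ_t=(I-T_t)L_0Z_0+T_tL_1Z_1.\tag{6}$$
Such a curve minimizes the left side of (5) for its endpoints, so it solves $\ddot Z=-GZ$.

Now let $Z$ be a horizontal lift of a particle $p$. Write $L_0p_0L_0^T=hP_x$ and $L_1p_1L_1^T=h'P_y$. By (5) and (1),
$$\mathcal E(p)-\int_0^1\tau(G_tp_t)\,dt\ \ge\ \tau(K_1p_1)+(1-u(x))h+(1-v(y))h' .\tag{7}$$
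Equality requires (6), together with $L_1Z_1=P_yL_0Z_0/v(y)$ and either $h=0$ or $(x,y)\in\Gamma$. In that case $Z_t=X_t^yL_0Z_0$, so $p=0$ or $p=hu(x)\,p^{xy}$.

Conversely, for $Z=Z^{xy}$ the left side of (5) equals the right side of (7). By (7) and Lemma 2.1, $Z^{xy}$ is horizontal and $p^{xy}$ gives equality in (7).

Integrating (7) shows that the minimum of $\mathcal E_G$ is
$$\tau(K_1\Sigma(\rho_1))+\int(1-u)\,d\mu+\int(1-v)\,d\nu,$$
and that each $\eta^\gamma$ attains it. For any minimizer $\eta$, almost every nonzero particle has the form $\lambda p^{xy}$ with $\lambda>0$ and $(x,y)\in\Gamma$. The measure $\gamma=\int\lambda\,\delta_{(x,y)}\,d\eta$ lies in $\Pi$, and by homogeneity $\eta^\gamma$ has the same path and the same $\Sigma,B,Q$ as $\eta$.

Finally, for $G=0$ we have $K_t=0$, $L_t=I$ and $T_t=tI$. This case, with endpoints $\mu$ and $\nu$, gives the known formula (4). ∎

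### 3.3. The Lagrange multiplier

**Lemma 3.3.** *Let $\eta$ be the ensemble associated with a geodesic by the superposition principle, and put $G=2Q$. Then $\tau(G_t)=2\Theta^2$ and $0\le G_t\le2\Theta^2I$ for almost every $t$, so $G$ is admissible. Every ensemble $\eta'$ with the same endpoints, constrained or not, satisfies*
$$\mathcal E_G(\eta')\ge0=\mathcal E_G(\eta).$$

*Proof.* Constant speed means $\tau(Q_t)=\Theta^2$. The two eigenvalues of $G_t\in\mathcal J$ are therefore nonnegative with sum $2\Theta^2$, and $2\Theta^2\le\pi^2/8$ by Lemma 2.2. Since $\Sigma\equiv I/2$, we have $\mathcal E_G(\eta)=0$, and $B$ is skew-symmetric.

Let $\Sigma',B',Q'$ belong to $\eta'$, and put $E=2\Sigma'-I\in H_0^1([0,1];\mathcal J)$. The mixture $\eta^\varepsilon=(1-\varepsilon)\eta+\varepsilon\eta'$ has $2\Sigma^\varepsilon=I+\varepsilon E$. For small $\varepsilon>0$, let
$$C=(I+\varepsilon E)^{-1/2}=I-\tfrac\varepsilon2E+O(\varepsilon^2)\quad\text{in }H^1([0,1];\mathcal J).$$
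Replace each particle $p$ of $\eta^\varepsilon$ by $CpC$. The new ensemble has the same endpoints, and its path lies in $\mathcal N$. Apply Lemma 2.1 to $CZ$, where $Z$ is a horizontal lift of $p$. This gives
$$\begin{aligned}\Theta^2&\le\int_0^1\big(\tau(\dot C\Sigma^\varepsilon\dot C)+2\tau(\dot CCB^\varepsilon)+\tau(C^2Q^\varepsilon)\big)dt\\&=\Theta^2+\varepsilon\int_0^1\big(\tau(Q'-Q)-\tau(EQ)-\tau(\dot EB)\big)dt+O(\varepsilon^2).\end{aligned}$$
The term $\tau(\dot EB)$ vanishes, because $\dot E$ is symmetric and $B$ is skew. The coefficient of $\varepsilon$ is thus $\int_0^1(\tau(Q')-2\tau(Q\Sigma'))\,dt=\mathcal E_G(\eta')$, and it must be nonnegative. ∎

### 3.4. Proof of Theorem 3.1

Let $\eta$ be as in Lemma 3.3, and let $G$ be any admissible map. By Proposition 3.2,
$$\Theta^2=\mathcal E_G(\eta)+\frac12\int_0^1\tau(G_t)\,dt\ \ge\ \mathsf D(\mu,\nu)^2+\frac12\tau(K_1)+\frac12\int_0^1\tau(G_t)\,dt .\tag{8}$$
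Since $\dot K=-K^2-G$, the right side is the expression in braces in (3). Equality holds exactly when $\eta$ minimizes $\mathcal E_G$. By Lemma 3.3 this is the case for $G=2Q$, which proves part 1.

Now let $G$ be any maximizer. Then $\eta$ minimizes $\mathcal E_G$, so it has the same $\Sigma,B,Q$ as some $\eta^\gamma$. With $Z=Z^{xy}$, this means $B=\int\dot ZZ^Td\gamma$ and $Q=\int\dot Z\dot Z^Td\gamma$. The equation $\ddot Z=-GZ$ yields
$$\dot B=Q-\tfrac12G,\qquad \dot Q=-GB^T-BG .$$
In the first equation the left side is skew and the right side is symmetric, so both vanish. Hence $G=2Q$, which proves uniqueness, and $B$ is constant.

The skew part of $Wp$ is $\frac h2\hat w\hat x$. Therefore $-2B=\hat A$, where
$$\hat A:=\frac14\sum_{i,j}A_{ij}\sigma_i\sigma_j,\qquad A=2\int(xw^T-wx^T)\,d\rho_t\in\mathfrak{so}(d).$$
The second equation becomes $\dot G=\hat AG-G\hat A$. Since $\hat A\hat b-\hat b\hat A=\widehat{Ab}$, we get $G_t=g_0I+\widehat{e^{tA}g}$. Lemma 3.3 gives $|g|\le g_0=\Theta^2$, and part 2 follows. This computation parallels the one for geodesics of Stiefel manifolds in [12].

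The argument applies to every geodesic, so each is of the form $\rho^\gamma$. Conversely, if $\rho^\gamma$ lies in $\mathcal N$, then $\mathcal E(\eta^\gamma)$ equals the right side of (8), which is $\Theta^2$. Finally, put
$$M_\gamma=\int\frac{P_yP_x}{u(x)v(y)}\,d\gamma .$$
By (2),
$$L_t\Sigma(\rho_t^\gamma)L_t^T=(I-T_t)\Sigma(\mu)(I-T_t)+T_t\Sigma(\nu)T_t+T_tM_\gamma(I-T_t)+(I-T_t)M_\gamma^TT_t .$$
So the constraint depends on $\gamma$ only through $M_\gamma$. This matrix lies in the span of $I$, the $\sigma_i$, and the $\sigma_i\sigma_j$ with $i<j$. Its coefficient of $I$ is fixed, because $\tau(M_\gamma)=\int u\,d\mu$. This leaves $d+\binom d2$ coefficients and proves part 3. ∎

**Remark 3.4.** By part 2, it suffices to maximize in (3) over the triples $\xi=(g_0,g,A)$ of the introduction. For these, $G_t=e^{t\hat A}G_0e^{-t\hat A}$. Both $U$ and $UR$ solve $\ddot Z=-GZ$, so
$$\begin{pmatrix}U_t&U_tR_t\\ \dot U_t&\ast\end{pmatrix}=\begin{pmatrix}e^{t\hat A}&0\\0&e^{t\hat A}\end{pmatrix}\exp\left(t\begin{pmatrix}-\hat A&I\\-G_0&-\hat A\end{pmatrix}\right).$$
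This determines $L_t$, $T_t$ and the penalty $c(\xi)=-g_0-\frac12\tau(K_1)$.

As a check, take $G=\theta^2I$ and put $s=1-\frac12\mathsf D(\rho_0,\rho_1)^2$. The expression in (3) becomes $\theta^2+2\theta(\cos\theta-s)/\sin\theta$. Its maximum is $\arccos^2s$, the squared spherical Hellinger–Kantorovich distance of [16].

**Remark 3.5.** For general $\delta$, the Hamilton–Jacobi equation involves $|\nabla\Phi|^2+\delta^{-2}\Phi^2$. If $\Phi=a+b\cdot x$, this is an affine function plus $(\delta^{-2}-1)(b\cdot x)^2$. The quadratic term disappears only for $\delta=1$, and the remainder then corresponds to the matrix square $(aI+\hat b)^2$.

## 4. Geodesics of convex bodies

In this section $G$ is the maximizer in (3), unless stated otherwise. Write $p_t^{xy}=h_t(x,y)P_{n_t(x,y)}$. The function $h$ is continuous and positive on $[0,1]\times\Gamma$, and every geodesic has the form
$$\rho_t=(n_t)_*(h_t\gamma),\qquad\gamma\in\Pi.\tag{9}$$
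We first show that normals never collide. The proof adapts the monotonicity argument for displacement interpolation [23, Chapter 8].

**Lemma 4.1.** *For $0<t<1$ there is $c_t>0$ such that, on $\Gamma$,*
$$|n_t(x,y)-n_t(x',y')|\ge c_t\big(|x-x'|+|y-y'|\big).$$

*Proof.* Put $n=n_t(x,y)$, $Z=(X_t^y)^{-1}P_n$ and $V=P_yZ/v(y)$. Define $n',Z',V'$ from $(x',y')$ in the same way. Then
$$ZZ^T=\frac{P_x}{u(x)h_t(x,y)},\qquad VV^T=\frac{P_y}{v(y)h_t(x,y)} .$$
In (1), equality holds for $(Z,V)$ and $(Z',V')$, and the inequality holds for $(Z,V')$ and $(Z',V)$. Hence $\langle Z-Z',V-V'\rangle\ge0$.

Let $\Lambda=T_t^{-1}-I$, which is positive definite. By (2), $T_t^{-1}L_tP_n=\Lambda Z+V$, and likewise for $n'$. Therefore
$$\big|\Lambda^{-1/2}T_t^{-1}L_t(P_n-P_{n'})\big|^2\ge\big|\Lambda^{1/2}(Z-Z')\big|^2+\big|\Lambda^{-1/2}(V-V')\big|^2 .$$
The norms of $Z$ and $V$ are bounded above and away from zero, uniformly on $\Gamma$. So $P_x=ZZ^T/|Z|^2$ and $P_y=VV^T/|V|^2$ are Lipschitz functions of $Z$ and $V$, and the claim follows. ∎

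### 4.1. Polytopes

**Theorem 4.2.** *Let $\rho_0,\rho_1\in\mathcal N$ consist of $m$ and $n$ atoms. For every geodesic there is an integer $k$ with $\max(m,n)\le k\le mn$ such that $\rho_t$ consists of exactly $k$ atoms for all $0<t<1$. If $d=2$, then $k\le m+n$. In every dimension, some geodesic has*
$$k\le m+n-1+\frac{d(d+1)}2 .$$

*Proof.* The measures $\mu$ and $\nu$ also consist of $m$ and $n$ atoms. By (9) and Lemma 4.1, the first claim holds with $k=\#\operatorname{supp}\gamma$.

Let $\gamma^*$ define a geodesic. By the proof of Theorem 3.1, so does every element of the polytope $\{\gamma\in\Pi:M_\gamma=M_{\gamma^*}\}$. This polytope is cut out of an orthant by at most $m+n-1+d(d+1)/2$ independent equations. A vertex has at most that many nonzero entries.

Let $d=2$. For $y\in\operatorname{supp}\nu$, the affine function $q_y=\kappa(\cdot,y)/v(y)$ is positive on $\mathbb S$ except at $-y$, where it vanishes. Put
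$$I_y=\{x\in\mathbb S:\ q_y(x)\ge q_{y'}(x)\text{ for all }y'\in\operatorname{supp}\nu\}.$$
For $y'\ne y$, the set $\{q_y\ge q_{y'}\}$ is a closed arc that misses $-y$. Hence $I_y$ is an arc, possibly a single point. Two different arcs $I_y$ and $I_{y'}$ share at most two points. If $(x,y)\in\Gamma$, then $q_y(x)=u(x)$, so $x\in I_y$.

The atoms of $\mu$ cut the circle into $m$ gaps. If $I_y$ contains $k_y$ atoms, it contains $k_y-1$ gaps, and no gap lies in two of the arcs. Thus $k\le\sum_yk_y\le m+n$. ∎

### 4.2. Smooth bodies and the Monge formulation

A convex body is smooth with positive Gauss curvature exactly when its area measure has a smooth positive density [8]. We use the following known regularity result for the reflector antenna cost.

**(R)** *Let $l\ge0$ be an integer and $0<\alpha<1$. If two measures of equal mass on $\mathbb S$ have positive $C^{l,\alpha}$ densities, then their Kantorovich potentials for the cost $-\log|x+y|$ are of class $C^{l+2,\alpha}$.*

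For $d\ge3$, Loeper [19, Sections 2.1–2.2] verifies the strong Ma–Trudinger–Wang condition for this cost and reduces the problem to a local one away from its singularity. The interior $C^{2,\alpha}$ theorem of Liu, Trudinger and Wang [18] and Schauder theory then give (R). For $d=2$, the optimal map is a monotone rearrangement of the circle and (R) is elementary.

**Theorem 4.3.** *Let $\rho_0,\rho_1\in\mathcal N$ have smooth positive densities. Then the geodesic is unique, and $\rho_t=(\varphi_t)_*(f_t^2\rho_0)$ for diffeomorphisms $\varphi_t$ and positive functions $f_t$ that are smooth on $[0,1]\times\mathbb S$. Moreover $(\varphi_0,f_0)=(\mathrm{id},1)$, and*
$$\int_0^1\!\!\int_{\mathbb S}\big(\dot f^2+\tfrac14f^2|\dot\varphi|^2\big)\,d\rho_0\,dt=\Theta^2 .\tag{10}$$

*Proof.* The functions $-\log u$ and $-\log v$ are Kantorovich potentials between $u\mu$ and $v\nu$ for the cost $-\log\kappa=\log4-2\log|x+y|$. They are Lipschitz, and $\mu,\nu$ have smooth positive densities. Applying (R) repeatedly shows that $u$ and $v$ are smooth. This bootstrap is due to Gallouët, Ghezzi and Vialard [13].

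If $(x,y)\in\Gamma$, then $x$ minimizes $\log u-\log\kappa(\cdot,y)$. Hence
$$\nabla\log u(x)=\frac{y-(x\cdot y)x}{1+x\cdot y}.$$
The right side is the stereographic projection of $y$ from $-x$. So $y$ is a smooth function of $x$, and by symmetry $x$ is a smooth function of $y$. Both projections of $\Gamma$ are onto, because the marginals of an optimal plan have full support. Thus $\Gamma$ is the graph of a diffeomorphism, and $\Pi$ has one element.

The maps $n_0,n_1:\Gamma\to\mathbb S$ are the two projections followed by Möbius transformations, so they are diffeomorphisms. For $0<t<1$, the map $n_t$ is smooth, and it is an injective immersion by Lemma 4.1. It is therefore a diffeomorphism too. Set $\varphi_t=n_t\circ n_0^{-1}$ and $f_t^2=(h_t/h_0)\circ n_0^{-1}$. Then (9) gives the formula for $\rho_t$, and the left side of (10) is $\mathcal E(\eta^\gamma)=\Theta^2$. ∎

Up to normalization, the left side of (10) is the $L^2$ energy on the automorphism group of the cone over $\mathbb S$. Together with Lemma 2.3, this shows that for such data the Monge problem of [1, Section 3.3] has a minimizer, and that its value is the dynamic distance.

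### 4.3. Degeneration

We call a closed measure *degenerate* if it is concentrated on a hyperplane through the origin.

**Theorem 4.4.** *A geodesic with nondegenerate endpoints is degenerate at no more than finitely many times, and at no time if $d=2$. For every $d\ge3$, there are two polytopes whose unique geodesic passes through a measure that is not the area measure of any compact convex set.*

*Proof.* By Theorem 3.1, $G$ is real analytic. So the curves $p^{xy}$ extend holomorphically to a common complex neighborhood of $[0,1]$, on which $h_t(x,y)\neq0$. By (9), the function $t\mapsto\det\int xx^Td\rho_t$ is real analytic on $[0,1]$. It is positive at $t=0$, so it has finitely many zeros.

For $d=2$, a closed measure is nondegenerate exactly when its support has at least three points. This property passes from $\rho_0$ to $\gamma$, and then to $\rho_t$ by Lemma 4.1.

Let $d\ge3$, and choose $\beta\in(0,\pi/2)$ with $\sin^2\beta<1/3$. Let $\rho_0$ have mass $\frac14$ at each of the points $\pm\cos\beta\,e_1+\sin\beta\,e_d$, and mass $\frac1{4(d-2)}$ at each of the points $\pm\cos\beta\,e_i-\sin\beta\,e_d$, for $2\le i\le d-1$. This measure lies in $\mathcal N$ and is nondegenerate. Let $\rho_1$ be its image under the reflection $x\mapsto\bar x$ in $e_d^\perp$.

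On the product of the two supports, $x\cdot\bar x=\cos2\beta$, while all other inner products are at most $\sin^2\beta<\cos2\beta$. So $\kappa\le\cos^2\beta$ there, with equality only at the pairs $(x,\bar x)$. Put
$$u=\max_{y\in\operatorname{supp}\rho_1}\frac{\kappa(\cdot,y)}{\cos\beta},\qquad v=u^\kappa .\tag{11}$$
This pair is feasible, and $u$ and $v$ equal $\cos\beta$ on the respective supports. Hence it is optimal for $\rho_0,\rho_1$, and the only optimal plan matches $x$ with $\bar x$.

By Proposition 3.2 with $G=0$, the unconstrained minimizer is unique. In (2) we have $P_xP_y+P_yP_x=\kappa(x,y)I+\frac12(\hat x+\hat y)$. It follows that
$$h_t(x,\bar x)\,n_t(x,\bar x)=\alpha_tx+\alpha_{1-t}\bar x$$
for a function $\alpha$ that is the same for all atoms, with $\alpha_{1/2}>0$. This path is therefore closed at all times, so it is the unique minimizer for $\mathsf D_H$. By Lemma 2.3, it normalizes to the unique geodesic.

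At $t=1/2$ the measure has $2(d-1)\ge4$ atoms, all in $e_d^\perp$. It is thus not the area measure of a convex body. Nor is it that of a lower-dimensional compact convex set, since such a measure has at most two atoms. ∎

For $d=3$, the two polytopes are a tetrahedron and its mirror image. So the convex bodies form a geodesic space, as envisaged in [1, Section 5], in the plane. In higher dimensions, degenerate closed measures have to be added.

## 5. Comparison with the unconstrained distance

**Theorem 5.1.** *The diameter of $(\mathcal N,\Theta)$ is $\pi/4$, and on $\mathcal N$,*
$$\sqrt2\,\sin(\Theta/\sqrt2)\le\mathsf D\le2\sin(\Theta/2).\tag{12}$$
*For all nonzero closed measures,*
$$\mathsf D\le\mathsf D_H\le\frac{\sqrt2\,\sin(\pi/8)}{\sin\big(\pi/(4\sqrt2)\big)}\,\mathsf D\le1.027\,\mathsf D .$$

*Proof.* The upper bound in (12) is the inequality $\mathsf D\le\mathsf D_H$. For the measures $\frac12(\delta_{e_1}+\delta_{-e_1})$ and $\frac12(\delta_{e_2}+\delta_{-e_2})$, the pair (11) with $\beta=\pi/4$ is optimal. Then (4) gives $\mathsf D^2=2-\sqrt2=4\sin^2(\pi/8)$, so $\Theta\ge\pi/4$. With Lemma 2.2, this determines the diameter.

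For the lower bound in (12) we use bisection, as is done for sets of positive reach in [3]. Let $\rho_0,\rho_1\in\mathcal N$ and $\ell=\mathsf D(\rho_0,\rho_1)<1$. Take $G=0$ in Proposition 3.2, so that $Z_t=Z_t^{xy}=(1-t)Z_0+tZ_1$. Fix $\gamma\in\Pi$ and put
$$\Delta=\int(Z_1-Z_0)(Z_1-Z_0)^T\,d\gamma .$$
Since $Z_1-Z_0=(P_y/v(y)-I)Z_0$, the matrix $\Delta$ lies in $\mathcal J$. Its eigenvalues $\lambda_\pm$ are nonnegative with sum $\ell^2$, and $\Sigma(\rho_t^\gamma)=\frac12I-t(1-t)\Delta$. Applying Lemma 3.3 with $\eta'=\eta^\gamma$ gives $0\le\ell^2-\Theta^2+\frac13\Theta^2\ell^2$, that is,
$$\Theta\le\ell\,(1-\ell^2/3)^{-1/2}.\tag{13}$$

Next, let $C=(I-\Delta/2)^{-1/2}$ and $\rho'=C\cdot\rho^\gamma_{1/2}$, which lies in $\mathcal N$. For $i=0,1$, the symmetric part of $\int Z_{1/2}Z_i^T\,d\gamma$ is $\frac12(I-\Delta/2)$. By (1) and (4), applied with an optimal pair for $\rho_i$ and $\rho'$,
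$$\mathsf D(\rho_i,\rho')^2\le\int|CZ_{1/2}-Z_i|^2d\gamma=2-\tau\big((I-\Delta/2)^{1/2}\big)=\psi(\lambda_+)+\psi(\lambda_-),$$
where $\psi(s)=1-\sqrt{1-s/2}$. As $\psi$ is convex and $\psi(0)=0$, the last sum is at most $\psi(\ell^2)$. Writing $\ell=\sqrt2\sin\theta$ with $0\le\theta<\pi/2$, we obtain
$$\mathsf D(\rho_i,\rho')\le\sqrt2\,\sin(\theta/2).$$

After $k$ bisections, $\rho_0$ and $\rho_1$ are joined by a chain in $\mathcal N$ with $2^k$ steps, each of $\mathsf D$-length at most $\sqrt2\sin(2^{-k}\theta)$. Apply (13) to each step and let $k\to\infty$. This gives $\Theta\le\sqrt2\,\theta$, which proves (12).

Finally, if $(u,v)$ is optimal for $\rho_0,\rho_1$, then $(r_1u/r_0,\,r_0v/r_1)$ is optimal for $r_0^2\rho_0,r_1^2\rho_1$. By (4),
$$\mathsf D(r_0^2\rho_0,r_1^2\rho_1)^2=(r_0-r_1)^2+r_0r_1\ell^2 .$$
We compare this with Lemma 2.3. If $\Theta=0$, the two distances agree. Otherwise (12) gives
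$$\frac{\mathsf D_H}{\mathsf D}\le\frac{2\sin(\Theta/2)}{\sqrt2\,\sin(\Theta/\sqrt2)} .$$
The right side increases with $\Theta$, because $s\cot s$ decreases. Its value at $\Theta=\pi/4$ is $1.0264\ldots$ ∎

**Corollary 5.2.** *For every $\delta>0$ and every $d\ge2$, on nonzero closed measures,*
$$\mathrm{WFR}_\delta\le\mathrm{WFR}_\delta^{H,0}\le1.027\,\max(\delta,\delta^{-1})\,\mathrm{WFR}_\delta .$$

*Proof.* For any path, the energy with parameter $\delta$ lies between $\min(1,\delta^2)$ and $\max(1,\delta^2)$ times the energy with parameter $1$. Apply Theorem 5.1. ∎
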